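# Core Point Detection for DBSCAN via Sublinearly Many Hash Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many buckets a hashing-based DBSCAN needs if it may never miss a core point. The algorithm of Esfandiari, Mirrokni and Zhong (AAAI'21) marks a point as core when its grid cell holds at least $k$ points, and links core points through diagonally shifted grids. To catch every core point of every input in $\mathbb{R}^D$ with shifted grids, one needs $D+1$ of them. We show that the optimal number of buckets per point is $\Theta(D^{1-1/k})$, with absolute constants for all $D$ and all $k\ge2$. For every fixed $k$, this is also the optimal number of hash functions. Our constructions are deterministic, and their buckets have $\ell_\infty$ diameter $O(kD)$ times the DBSCAN radius. We further determine how slack in the density threshold lowers the cost, and give the exact trade-off between storing and probing.

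## Introduction

DBSCAN (Ester et al. 1996) clusters a data set by finding its core points, those with at least $k$ data points within distance $\varepsilon$, and joining core points that are close. Neighborhood queries are expensive in high dimension, so Esfandiari, Mirrokni, and Zhong (2021) replace them by counting. They mark a point when its grid cell contains at least $k$ points, and they join marked points using $t$ grids shifted randomly along the diagonal. Shin, Shomorony, and Macgregor (2025) make this algorithm dynamic, marking a point when any of its $t$ buckets contains at least $k$ points. The number of buckets per point governs the number of records that these algorithms store, sort and communicate.

Both analyses concern random samples from a regular density. It is natural to ask how large $t$ must be for the counting rule to find every core point of *every* data set. If the cells are large enough, $D+1$ diagonal shifts suffice (Chan 1998). No $D$ shifted grids suffice, even for $k=2$: take a point $x$ whose $i$-th coordinate lies on a wall of the $i$-th grid, together with $x-\varepsilon\vec{\mathbf 1}_D$. Moreover, by Lebesgue's covering theorem, bounded buckets of any shape must overlap $D+1$ times if every small ball is to lie in a bucket. However, a core point is witnessed by only $k$ points of its ball.

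Recent work on tree covers exploits this difference for pairs. Petruschka, Petruschka, and Tzalik (2026) turn a Ramsey cover by $N$ trees into an ordinary cover by $O(\sqrt N)$ trees. Chen et al. (2026) prove a corresponding quadratic topological obstruction. Their arguments adapt to partitions of $\mathbb{R}^D$, and we regard the order $\sqrt D$ for $k=2$ as due to them. For $k\ge3$, we know of no earlier upper bound below $D+1$ and no earlier lower bound above order $\sqrt D$.

Our main result is that the optimal number of buckets per point lies between $(D+1)^{1-1/k}$ and $2e(D+1)^{1-1/k}$ for all $D$ and $k\ge2$ (Theorem 9). If the buckets must come from hash functions, with one bucket per point in each table, then $O(k^7D^{1-1/k})$ functions suffice (Theorem 13). There are two constructions. In the first, each point selects a few of the diagonal grids by a recursion along Pascal's triangle. In the second, $k$ nearby points take turns steering down a tree towards a grid that separates none of them.

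We add two further results. If only points with $\sigma(k-1)$ neighbors must be found, the optimum is $\Theta(\sigma(D/\sigma^2)^{1-1/k})$ up to $\sigma\approx\sqrt D$, and $\Theta(\sqrt D)$ afterwards (Theorem 14). If data points are stored in $s$ buckets and queries probe $t$ buckets, then all neighbors can be found exactly when $st\ge D+1$ (Theorem 15).

Our guarantees are worst-case, and we claim no improvement in statistical rates. The lower bounds concern data-independent buckets, which may have any shape and any finite bound on their diameter.

## Algorithm

We first formalize the counting rule and recall the diagonal grids. We then describe how a point selects among them.

We write $\|\cdot\|$ for the $\ell_\infty$ norm, $[m]$ for $\{1,\dots,m\}$, and $\vec{\mathbf 1}_D$ for the all-one vector. Throughout,
$$k\ge2,\qquad N:=D+1,\qquad \delta:=2\varepsilon .$$
A data set $X$ is a multiset of $n$ points of $\mathbb{R}^D$. A point $x\in X$ is an *$(r,k)$-core point* if at least $k$ points of $X$, including $x$, lie within distance $r$ of it. The *$(r,k)$-clusters* are the connected components of the graph joining $(r,k)$-core points at distance at most $r$.

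### Core Points via Bucket Counts

**Definition 1** (Complete schemes)**.** *A bucket scheme assigns to each $x\in\mathbb{R}^D$ a finite set $S(x)$ of keys. The bucket of a key $u$ is $\{x\mid u\in S(x)\}$. The size of the scheme is $\sup_x|S(x)|$. Its width is the supremum of the diameters of its buckets, and is required to be finite. A hash scheme has the form $S(x)=\{(i,g_i(x))\mid i\in[t]\}$ for some functions $g_1,\dots,g_t$.*

*The counting rule marks $x\in X$ if some bucket containing $x$ holds at least $k$ points of $X$. A scheme is $k$-complete if this rule marks all $(\varepsilon,k)$-core points of every data set. We denote by $\mathsf B(D,k)$ and $\mathsf H(D,k)$ the least sizes of a $k$-complete bucket scheme and hash scheme, respectively.*

Equivalently, a scheme is $k$-complete if any $x_1,\dots,x_k$ within distance $\varepsilon$ of $x_1$ have a common key. By rescaling, $\mathsf B$ and $\mathsf H$ depend neither on $\varepsilon$ nor on the norm. Our schemes are also complete for Euclidean DBSCAN, and their Euclidean width is at most $\sqrt D$ times the stated one.

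We use the hash functions of Esfandiari, Mirrokni, and Zhong (2021) with larger cells and evenly spaced shifts. Given $L\ge N$, let $w=(2k+2)\delta$ and $W=Lw$, and define
$$h_j(x):=\left\lfloor\frac{x+jw\cdot\vec{\mathbf 1}_D}{W}\right\rfloor,\qquad j\in[L].$$
The *walls* of grid $j$ are the hyperplanes bounding its cells. The *clearance* $\rho_j(x)$ is the distance from $x$ to these walls. The next lemma is the shifting argument of Chan (1998).

**Lemma 2.** *For all $x,y\in\mathbb{R}^D$:*

1. *At most $D$ grids have $\rho_j(x)<(k+1)\delta$.*
2. *$|\rho_j(x)-\rho_j(y)|\le\|x-y\|$, and $\rho_j(x)>\|x-y\|$ implies $h_j(x)=h_j(y)$.*
3. *$h_j(x)=h_j(y)$ implies $\|x-y\|\le W$.*

*Proof.* The walls are the hyperplanes on which one coordinate equals a multiple of $w$, and each belongs to exactly one grid. Every coordinate of $x$ is at distance less than $w/2=(k+1)\delta$ from at most one multiple of $w$. This proves the first claim. The second holds because $\rho_j$ is a distance function, and a segment meeting no wall stays in one cell. The third holds because cells are cubes of side $W$. □

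In particular, for $L=N$ the grids form a $k$-complete hash scheme, so $\mathsf B(D,k)\le\mathsf H(D,k)\le N$.

### DBSCAN with Few Buckets

Suppose that $m$ nearby points must agree on a grid. If one of them sees a grid of large clearance in a block $A'$, it can take the whole block. The other $m-1$ points then only have to agree among themselves inside $A'$. If none of them sees such a grid, they can all move on to the remaining grids. A point that does not take $A'$ cannot tell which case holds, so it prepares for both. With binomial block sizes, preparing for both costs no more than a full block.

Algorithm 1 implements this idea. For $m=2$ it is a geometric relative of the triangular intersecting family of Lovász (1973) and of crumbling walls (Peleg and Wool 1997).

---
**Algorithm 1** $\mathrm{Select}(x,A,m,d)$

1: **Inputs:** a point $x$, integers $m,d\ge0$, and a set $A$ of at most $\binom{m+d}{m}$ grids.

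2: If $m=0$ or $A=\emptyset$, return $\emptyset$. Otherwise, if $d=0$, return $A$.

3: Let $A'$ be the first $\min\{|A|,\binom{m-1+d}{m-1}\}$ grids of $A$, and let $A''=A\setminus A'$.

4: If $\rho_j(x)>m\delta$ for some $j\in A'$, return $A'$.

5: Return $\mathrm{Select}(x,A',m-1,d)\cup\mathrm{Select}(x,A'',m,d-1)$.

---

By Pascal's identity, both recursive calls have valid inputs. The output is always a subset of $A$.

**Lemma 3.** *For $m\ge1$, Algorithm 1 returns at most $\binom{m-1+d}{m-1}$ grids. If $u\ge1$, $|A|\le u$, and $d\ge0$ is least with $\binom{m+d}{m}\ge u$, then it returns at most $2e\,u^{1-1/m}$ grids.*

*Proof.* We prove the first claim by induction on $m+d$. It is clear for lines 2 and 4. Line 5 returns at most $0+1$ grids if $m=1$. If $m\ge2$, it returns at most
$$\binom{m-2+d}{m-2}+\binom{m-2+d}{m-1}=\binom{m-1+d}{m-1}.$$

If $u^{1/m}\le2e$, the second claim follows from $|A|\le u$. Otherwise, $u\le\binom{m+d}{m}\le(e(1+d/m))^m$ gives $d/m\ge u^{1/m}/e-1\ge u^{1/m}/(2e)$. By minimality of $d$,
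$$\binom{m-1+d}{m-1}=\frac md\binom{m-1+d}{m}<\frac md\,u\le2e\,u^{1-1/m}.\qquad\square$$

---
**Algorithm 2** DBSCAN with Few Buckets

1: **Inputs:** $X,\varepsilon,k$.

2: Use $L=N$ grids, and let $d$ be least with $\binom{k+d}{k}\ge N$.

3: Give each $x\in X$ the keys $(j,h_j(x))$ for $j\in\mathrm{Select}(x,[N],k,d)$.

4: Let $C$ consist of the points marked by the counting rule.

5: In each bucket, join the points of $C$ by a star.

6: Return the connected components of the resulting graph on $C$.

---

**Theorem 4** (Running time of Algorithm 2)**.** *Algorithm 2 uses at most $2eN^{1-1/k}$ keys per point and can be implemented deterministically in $\tilde O(nD^{2-1/k})$ time.*

*Proof.* Lemma 3 bounds the number of keys. Only clearances below $(k+1)\delta$ need to be known exactly. They are found in $O(D)$ time by rounding each coordinate to the nearest multiple of $w$.

If $k\ge N$, the first call of Select returns in line 4. Suppose $k<N$. The sets $A'$ examined at any one value of $m$ are disjoint, so the selection takes $O(kN)$ time. Here $k\le2k^{1-1/k}\le2N^{1-1/k}$.

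Each key has $O(D)$ entries. Sorting all keys yields the counts and the stars, and the graph has $O(nN^{1-1/k})$ edges. □

## Theoretical Analysis for Core Point Detection

We now show that Algorithm 2 is correct and that its number of keys is optimal up to a constant. We then treat hash schemes and relaxed thresholds. The only topological fact we need is the following.

**Lemma 5** (Lebesgue's covering theorem; see Engelking 1978)**.** *If $\mathbb{R}^D$ is covered by open sets of uniformly bounded diameter, then some point lies in at least $D+1$ of them.*

### Completeness

Let $Y$ be a finite set of diameter at most $\delta$. Call grid $j$ *$m$-safe* for $Y$ if $h_j$ is constant on $Y$ and $\rho_j(y)>m\delta$ for every $y\in Y$. For $m\ge1$, Lemma 2 gives
$$z\in Y\text{ and }\rho_j(z)>m\delta\quad\Longrightarrow\quad j\text{ is }(m-1)\text{-safe for }Y.\tag{1}$$

**Lemma 6.** *Suppose that $|A|\le\binom{m+d}{m}$ and that $A$ contains a grid which is $m$-safe for $Y$. Let $Z\subseteq Y$ with $|Z|\le m$. Then there is $j\in A$ such that $h_j$ is constant on $Y$ and $j\in\mathrm{Select}(z,A,m,d)$ for all $z\in Z$.*

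*Proof.* We use induction on $m+d$. If $Z=\emptyset$ or $d=0$, the safe grid works. Otherwise $m,d\ge1$, and there are two cases.

Suppose that some $z\in Z$ returns in line 4. By (1), $A'$ contains an $(m-1)$-safe grid. Apply the induction hypothesis to $(A',m-1,d)$ and $Z\setminus\{z\}$ to obtain $j\in A'$. The output of $z$ is $A'$, so it contains $j$. The output of any other $z'\in Z$ contains $\mathrm{Select}(z',A',m-1,d)$, whether it is produced in line 4 or in line 5. Hence it also contains $j$.

Suppose instead that all points of $Z$ reach line 5. Since $Z\ne\emptyset$, the $m$-safe grid is not in $A'$, so it is in $A''$. The induction hypothesis for $(A'',m,d-1)$ and $Z$ gives the required grid. □

This yields a sandwich guarantee of the kind used by Gan and Tao (2017).

**Theorem 7.** *The scheme of Algorithm 2 is $k$-complete and has width at most $W=4(k+1)(D+1)\varepsilon$. On every input, each $(\varepsilon,k)$-cluster is contained in an output component, and each output component is contained in a $(W,k)$-cluster.*

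*Proof.* Let $Y=\{x_1,\dots,x_k\}$ lie within distance $\varepsilon$ of $x_1$. By Lemma 2, one of the $N$ grids has $\rho_j(x_1)\ge(k+1)\delta$, and this grid is $k$-safe for $Y$. Lemma 6 with $Z=Y$ gives a common key. The width bound follows from Lemma 2.

Thus $C$ contains all $(\varepsilon,k)$-core points. Any two of them at distance at most $\varepsilon$ share a bucket, so they lie in one star. Conversely, every point of $C$ is a $(W,k)$-core point, and every star edge has length at most $W$. □

### Lower Bound

We find a place where every key is unlikely, and sample the data there. Chen et al. (2026) use this strategy for pairs, with an equivariant Borsuk–Ulam theorem. The final count is the load argument for quorum systems (Naor and Wool 1998).

**Lemma 8.** *For every bucket scheme of size at most $t$, there are a point $x^*$ and a finitely supported distribution $\mu$ on points within distance $\varepsilon$ of $x^*$ such that $\Pr_{y\sim\mu}[u\in S(y)]\le t/N$ for every key $u$.*

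*Proof.* For $z\in\varepsilon\mathbb{Z}^D$, let $\varphi_z(x)=\prod_{i=1}^D\max\{0,1-|x_i-z_i|/\varepsilon\}$. These continuous functions sum to $1$, and $\varphi_z(x)>0$ implies $\|x-z\|<\varepsilon$. For each key $u$, put
$$f_u(x)=\sum_{z:\,u\in S(z)}\varphi_z(x),\qquad U_u=\{x\mid f_u(x)>t/N\}.$$
The sum is locally finite, so $U_u$ is open. Its diameter is at most the width plus $2\varepsilon$. Since $\sum_uf_u(x)\le t$, no point lies in $N$ of the sets $U_u$. By Lemma 5, some point $x^*$ lies in none of them. Take $\mu(z)=\varphi_z(x^*)$. □

**Theorem 9.** *For all $D\ge1$ and $k\ge2$,*
$$(D+1)^{1-1/k}\le\mathsf B(D,k)\le2e\,(D+1)^{1-1/k}.$$

*Proof.* Theorems 4 and 7 give the upper bound. For the lower bound, apply Lemma 8 to a $k$-complete scheme of size $t$, and draw $k-1$ independent points from $\mu$. They always have a common key among the at most $t$ keys of $x^*$. A union bound gives $1\le t(t/N)^{k-1}$. □

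**Remark 10.** *We have $\mathsf B(D,k)=D+1$ if and only if $k\ge D+1$. For $k\le D$, Algorithm 2 with threshold $D$ has $d=1$, uses at most $D$ keys, and is $k$-complete. For $k\ge D+1$ and $t\le D$, Lemma 8 gives for each key of $x^*$ a neighbor that lacks it. Together with $x^*$, these are at most $k$ points with no common key.*

For example, in dimension $256$ shifted grids need $257$ keys per point. Algorithm 2 uses at most $23$ for $k=2$ and at most $66$ for $k=3$. The corresponding lower bounds are $17$ and $41$.

### From Buckets to Hash Functions

In a hash scheme, nearby points must choose the same grid and also place it in the same table, while each point uses each table only once. This needs a different construction.

**Parameters.** If $N^{1/k}\le k$, the $N$ grids already form a hash scheme of size at most $kN^{1-1/k}$. We therefore assume $N^{1/k}>k$, and set
$$m=\lceil(kN)^{1/k}\rceil,\qquad q=\lceil m/k\rceil,\qquad M=m+2q,\qquad L=qM^{k-1}.$$
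Then $k<m\le(1+1/k)(kN)^{1/k}$, $q\le2m/k$, and $M\le(1+4/k)m$. Hence
$$qm^{k-1}\ge N,\qquad M^k\le e^5kN,\qquad N\le L\le2e^5N.\tag{2}$$
We also fix a prime $p\in[4k^3,8k^3]$.

We call the elements of $[q]$ *rows*. Consider the tree of strings $v$ over $[M]$ of length $|v|\le k-1$, in which the children of $v$ are the strings $vc$ for $c\in[M]$. We index the $L$ grids by pairs $(a,b)$ of a row $a$ and a leaf $b$. To tell rows apart, we use the hash family of Fredman, Komlós, and Szemerédi (1984).

**Lemma 11.** *There is a map $\chi:[q]\times[M]\to\mathbb{F}_p$ such that, for any rows $a\ne a'$, at most $q/k$ values of $c$ satisfy $\chi(a,c)=\chi(a',c)$.*

*Proof.* Take a prime $P$ with $q<P\le2q$. Let $\bar c\in[P-1]$ be congruent to $c$ modulo $P-1$, and put $\chi(a,c)=(a\bar c\bmod P)\bmod p$.

If $\chi(a,c)=\chi(a',c)$, then $(a\bar c\bmod P)-(a'\bar c\bmod P)$ is a nonzero multiple of $p$ of absolute value at most $P-1$. There are at most $2(P-1)/p$ such numbers. Each determines $\bar c$, because it is congruent to $(a-a')\bar c$ modulo $P$. Each $\bar c$ arises from at most $2M/(P-1)$ values of $c$. Since $M\le(k+2)q\le2kq$, the total is at most $4M/p\le q/k$. □

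We count the unusable grids below a node, with a clearance threshold that decreases with depth:
$$\mathrm{bad}_x(a,v):=\big|\{\text{leaves }b\text{ with prefix }v\mid\rho_{a,b}(x)\le(k-|v|)\delta\}\big|.$$
By Lemma 2, for $\|x-y\|\le\delta$ and every internal node $v$,
$$\sum_{a\in[q]}\mathrm{bad}_x(a,\emptyset)\le D,\qquad\sum_{c\in[M]}\mathrm{bad}_y(a,vc)\le\mathrm{bad}_x(a,v).\tag{3}$$

Each point $x$ now assigns a set of rows $R_x(v)$ to every node. Ties are broken by index.

---
**Algorithm 3** Row Assignment for a Point $x$

1: Set $R_x(\emptyset)=\{a\}$, where $a$ minimizes $\mathrm{bad}_x(a,\emptyset)$.

2: For each internal node $v$, from the root downwards, perform lines 3 and 4.

3: Set $R_x(vc)=R_x(v)$ for all $c\in[M]$, and declare every $c$ free.

4: For each row $a\notin R_x(v)$ in turn, call $c$ a candidate if it is free and $\chi(a,c)\ne\chi(a',c)$ for all $a'\in R_x(v)$. Choose a candidate minimizing $\mathrm{bad}_x(a,vc)$, add $a$ to $R_x(vc)$, and declare $c$ taken.

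---

A child receives at most one new row, so $|R_x(v)|\le|v|+1\le k$. In line 4, at most $q$ values are taken, and Lemma 11 excludes at most $q$ others. There are therefore always at least $M-2q=m$ candidates.

**Lemma 12.** *If $x_1,\dots,x_k$ have pairwise distances at most $\delta$, then there are a row $a$ and a leaf $b$ such that $a\in R_{x_i}(b)$ for all $i$ and $h_{a,b}(x_1)=\dots=h_{a,b}(x_k)$.*

*Proof.* Let $R_{x_1}(\emptyset)=\{a\}$. For $\ell=1,\dots,k$, we find a node $v$ of length $\ell-1$ such that
$$a\in R_{x_i}(v)\text{ for all }i\le\ell,\qquad\mathrm{bad}_{x_\ell}(a,v)<m^{k-\ell}.$$
For $\ell=1$ the root works, since (2) and (3) give $\mathrm{bad}_{x_1}(a,\emptyset)\le D/q<m^{k-1}$.

Given $v$ for some $\ell<k$, let $y=x_{\ell+1}$. If $a\in R_y(v)$, let $c$ minimize $\mathrm{bad}_y(a,vc)$ over $[M]$. Otherwise, let $c$ be the value chosen by $y$ for row $a$ at node $v$. In both cases $a\in R_{x_i}(vc)$ for all $i\le\ell+1$, because children inherit rows. Moreover, $c$ is a minimizer among at least $m$ values, so (3) gives
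$$\mathrm{bad}_y(a,vc)\le\mathrm{bad}_{x_\ell}(a,v)/m<m^{k-\ell-1}.$$

At $\ell=k$ we reach a leaf $b$ with $\mathrm{bad}_{x_k}(a,b)=0$. Thus $\rho_{a,b}(x_k)>\delta$, and Lemma 2 puts all $k$ points in one cell. □

A point holds at most $k$ rows at each leaf. It remains to put these rows in different tables. We do so with polynomials, as in the superimposed codes of Kautz and Singleton (1964). Encoding the $\chi$-values of a row, in place of its index, keeps the overhead independent of $D$.

**Theorem 13.** *For all $D\ge1$ and $k\ge2$, there is a $k$-complete hash scheme of size $O(k^7D^{1-1/k})$ and width $O(kD\varepsilon)$. In particular, $\mathsf H(D,k)=\Theta(D^{1-1/k})$ for every fixed $k$.*

*Proof.* We may assume $N^{1/k}>k$, as above. For a row $a$ and a leaf $b=b_1\cdots b_{k-1}$, define a polynomial over $\mathbb{F}_p$ by
$$\Phi_{a,b}(s)=\sum_{i=1}^{k-1}\chi(a,b_i)\,s^{i-1}.$$
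Let $a\ne a'$ both lie in $R_x(b)$. They entered at different depths on the path to $b$. If the later one entered at depth $i$, then line 4 ensures $\chi(a,b_i)\ne\chi(a',b_i)$. Hence $\Phi_{a,b}$ and $\Phi_{a',b}$ agree at no more than $k-2$ values of $s$.

For every leaf $b$ and all $s,z\in\mathbb{F}_p$, define
$$g_{b,s,z}(x)=(a,h_{a,b}(x)),$$
where $a$ is the least row in $R_x(b)$ with $\Phi_{a,b}(s)=z$, or $a=1$ if there is none. By (2), the number of functions is $p^2M^{k-1}\le64e^5k^7N^{1-1/k}$. Each bucket lies in a grid cell, so the width is at most $Lw=O(kD\varepsilon)$.

Now let $x_1,\dots,x_k$ lie within distance $\varepsilon$ of $x_1$, and take $a,b$ from Lemma 12. The sets $R_{x_i}(b)$ contain at most $k(k-1)$ rows $a'\ne a$ in total. Since $k(k-1)(k-2)<p$, some $s$ satisfies $\Phi_{a',b}(s)\ne\Phi_{a,b}(s)$ for all of them. For $z=\Phi_{a,b}(s)$, every $x_i$ uses row $a$ in $g_{b,s,z}$, so all $k$ points collide.

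The matching lower bound follows from Theorem 9. □

For $k\ge\log_2N$ we have $\mathsf H(D,k)\le N\le2N^{1-1/k}$. So $\mathsf H(D,k)$ is determined up to a polylogarithmic factor in $D$ for all $k$. We do not know whether the factor $k^7$ can be removed, or whether the width is optimal.

### Slack in the Density Threshold

When $k$ is large, Theorem 9 leaves little to save. One may then be content to find the points whose neighborhoods exceed the threshold by a margin. For an integer $\sigma\ge1$, let $\mathsf B_\sigma(D,k)$ be the least size of a bucket scheme whose counting rule, still with threshold $k$, always marks every point having at least $\sigma(k-1)$ other data points within distance $\varepsilon$. Thus $\mathsf B_1=\mathsf B$.

**Theorem 14.** *With absolute constants,*
$$\mathsf B_\sigma(D,k)=\begin{cases}\Theta\big(\sigma\,(N/\sigma^2)^{1-1/k}\big)&\text{if }\sigma\le\sqrt N,\\[2pt]\Theta(\sqrt N)&\text{if }\sigma>\sqrt N.\end{cases}$$

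*Proof.* Put $T=N/\sigma^2$ and $K=\sigma(k-1)$.

*Lower bound.* Consider such a scheme of size $t$. The data set consisting of a point and $K$ copies of a neighbor shows that the scheme is $2$-complete. Hence $t\ge\sqrt N$.

Next, take $x^*$ and $\mu$ from Lemma 8, and draw $2K$ independent samples. Call a set of $k-1$ samples a *witness* if its members and $x^*$ have a common key. The expected number of witnesses is at most
$$t\binom{2K}{k-1}\Big(\frac tN\Big)^{k-1}\le t\Big(\frac{2e\sigma t}{N}\Big)^{k-1}.$$
Suppose that this is at most $K$. Fix an outcome with at most $K$ witnesses, and delete one sample from each. At least $K$ samples remain. In the data set formed by them and $x^*$, the point $x^*$ is not marked, a contradiction. Therefore $t(2e\sigma t/N)^{k-1}>K\ge\sigma$, which gives $t\ge\sigma T^{1-1/k}/(2e)$.

*Upper bound.* For $\sigma>\sqrt N$ we can use the scheme for $\lfloor\sqrt N\rfloor$, so assume $T\ge1$. Let $u=\lceil T^{1-1/k}\rceil$ and $v=\lceil\sigma T^{1/k}\rceil$. Since $\sigma uv\ge N$, we can split $L=N$ grids into at most $\sigma$ groups, each consisting of at most $v$ blocks of at most $u$ grids. Let $d$ be least with $\binom{k-1+d}{k-1}\ge u$. The *home group* of $x$ is the first group containing a grid of maximum clearance at $x$. The point $x$ receives the keys $(j,h_j(x))$ of the following grids:

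1. In each group, all grids of the first block containing a maximizer of $\rho_j(x)$ within that group.
2. For each block $A$ of its home group, the grids in $\mathrm{Select}(x,A,k-1,d)$.

By Lemma 3, the size is at most $\sigma u+2e\,v\,u^{(k-2)/(k-1)}=O(\sigma T^{1-1/k})$.

Suppose that $x$ has $K$ other points within distance $\varepsilon$. Some $k-1$ of them, say $y_1,\dots,y_{k-1}$, have the same home group. By Lemma 2, this group contains a grid whose clearance at $y_1$ is at least $(k+1)\delta$, so its clearance at $x$ exceeds $k\delta$. The block $A$ that $x$ takes in full from this group therefore also contains a grid with clearance above $k\delta$ at $x$. By (1), that grid is $(k-1)$-safe for $Y=\{x,y_1,\dots,y_{k-1}\}$.

Lemma 6 with $Z=\{y_1,\dots,y_{k-1}\}$ gives a grid of $A$ that is constant on $Y$ and selected by every $y_i$. Since $x$ takes all of $A$, it is marked. □

## Storing and Probing in Distributed Models

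In a distributed or dynamic index, writing a point and searching for its neighbors can have different costs. An *$(s,t)$-index* consists of a bucket scheme $S$ of size at most $s$ and a set $Q(x)$ of at most $t$ keys for each query $x$, such that
$$\|x-y\|\le\varepsilon\quad\Longrightarrow\quad Q(x)\cap S(y)\ne\emptyset.$$
This is the analogue in $\mathbb{R}^D$ of the regional matchings of Awerbuch and Peleg (1995). Shifted grids give $(s,t)=(D+1,1)$, and secluded partitions (Vander Woude et al. 2023) give $(1,D+1)$. The bipartite labeling of Petruschka, Petruschka, and Tzalik (2026) adapts to give $s=t=2\lceil\sqrt{D+1}\rceil$. A simpler form of their row and pivot idea, combined with Lemma 8, gives the whole trade-off with no loss.

**Theorem 15** (Exact trade-off)**.** *For positive integers $s$ and $t$, an $(s,t)$-index exists if and only if $st\ge D+1$. When it exists, it can be chosen so that every point in a probed bucket is within distance $12(D+1)\varepsilon$ of the query.*

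*Proof.* Given an index, apply Lemma 8 to $S$. A sample from $\mu$ always has a key in $Q(x^*)$, so $1\le t\cdot s/N$.

Conversely, suppose $st\ge N$. Take the $L=N$ grids for $k=2$, whose cells have side $12N\varepsilon$, and split them into at most $t$ blocks of at most $s$ grids. Store $y$ under the keys $(j,h_j(y))$ of one block containing a grid of maximum clearance at $y$. A query $x$ probes one key $(j,h_j(x))$ per block, where $j$ maximizes $\rho_j(x)$ in that block.

Let $\|x-y\|\le\varepsilon$. The block of $y$ contains a grid with clearance at least $3\delta$ at $y$. The grid $j$ probed by $x$ in this block thus has $\rho_j(x)\ge3\delta-\varepsilon>\varepsilon$, so $h_j(x)=h_j(y)$. Finally, each probed bucket lies in a cell containing $x$, which gives the distance bound. □

## References

Awerbuch, B.; and Peleg, D. 1995. Online tracking of mobile users. *Journal of the ACM* 42(5): 1021–1058.

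Chan, T. M. 1998. Approximate nearest neighbor queries revisited. *Discrete & Computational Geometry* 20(3): 359–373.

Chen, Y.; Huang, S.; Tan, Z.; and Xu, H. 2026. Improved lower bounds on tree covers. *arXiv preprint arXiv:2607.27264*.

Engelking, R. 1978. *Dimension Theory*. North-Holland.

Esfandiari, H.; Mirrokni, V.; and Zhong, P. 2021. Almost linear time density level set estimation via DBSCAN. In *AAAI Conference on Artificial Intelligence*.

Ester, M.; Kriegel, H.-P.; Sander, J.; and Xu, X. 1996. A density-based algorithm for discovering clusters in large spatial databases with noise. In *KDD*, 226–231.

Fredman, M. L.; Komlós, J.; and Szemerédi, E. 1984. Storing a sparse table with O(1) worst case access time. *Journal of the ACM* 31(3): 538–544.

Gan, J.; and Tao, Y. 2017. On the hardness and approximation of Euclidean DBSCAN. *ACM Transactions on Database Systems* 42(3): 1–45.

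Kautz, W. H.; and Singleton, R. C. 1964. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory* 10(4): 363–377.

Lovász, L. 1973. Coverings and colorings of hypergraphs. In *Fourth Southeastern Conference on Combinatorics, Graph Theory, and Computing*, 3–12.

Naor, M.; and Wool, A. 1998. The load, capacity, and availability of quorum systems. *SIAM Journal on Computing* 27(2): 423–447.

Peleg, D.; and Wool, A. 1997. Crumbling walls: a class of practical and efficient quorum systems. *Distributed Computing* 10(2): 87–97.

Petruschka, A.; Petruschka, N.; and Tzalik, E. 2026. Almost tight bounds for tree covers. *arXiv preprint arXiv:2611.36129*.

Shin, S.; Shomorony, I.; and Macgregor, P. 2025. Dynamic DBSCAN with Euler tour sequences. In *AISTATS*. arXiv:2503.08246.

Vander Woude, J.; Dixon, P.; Pavan, A.; Radcliffe, J.; and Vinodchandran, N. V. 2023. Geometry of rounding: near optimal bounds and a new neighborhood Sperner's lemma. *arXiv preprint arXiv:2304.04837*.
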